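# A SHORT PROOF OF EXISTENCE AND LIPSCHITZ STABILITY FOR A SYSTEM OF PARAMETRIC MIXED QUASI-VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Ding and Yao that the solution set of a system of parametric mixed quasi-variational inclusions in a Hilbert space is nonempty, closed and Lipschitz continuous in the parameter. We keep their Lipschitz and strong monotonicity hypotheses and assume one inequality on the constants, which is weaker than the two contraction inequalities used in their proof. Their printed condition on the constants lacks two sign restrictions. With these restrictions it implies our inequality. If either one is omitted, an example on the real line shows that there may be no solution.

2020 *Mathematics Subject Classification.* 47J22, 47H05, 47H04, 49J40.

*Key words and phrases.* System of quasi-variational inclusions, resolvent, set-valued contraction, error bound, sensitivity analysis.

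## 1. Introduction

Sensitivity analysis asks how the solutions of a variational problem move when its data are perturbed. Dafermos [4] answered this for variational inequalities by means of projections. Resolvents take the place of projections in the work of Adly [1] on inclusions and of Agarwal, Huang and Tan [2] on systems. Liu et al. [11] and Ding [5] allowed set-valued data, and Ding and Yao [6] treated a system with nine set-valued mappings. Later variants, also based on resolvents, include those of Cao [3] and Khan et al. [9].

The proof in [6] is the only one we know for that system. It eliminates the second unknown, shows that the resulting nested mapping is a contraction, and applies Nadler's theorem [13]. Closedness requires a separate limiting argument for nine selections. Stability requires a second long chain of estimates, Lim's lemma [10], and a return to the eliminated unknown.

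We simplify the argument in three ways.

1. We keep both unknowns, so the solution set is exactly a fixed point set. Closedness is then automatic. Both unknowns also stay fixed when the parameter changes, so stability needs no estimate through an eliminated variable.
2. We write the resolvent step as $p+J(r-p)$ and bound it by one inequality in $(p,r)$. This replaces the main chain of triangle inequalities and removes a factor $2$ from the constants.
3. We obtain existence, closedness and stability from one error bound, which we prove in a few lines.

The only outside result used is Minty's theorem, which defines the resolvent. The individual tools have precedents. Product spaces are common in the study of systems (see, e.g., [8]), and weighting the norm is a standard device. Lemma 2.1 is a form of firm nonexpansiveness; Nesterov and Scrimali [14] use a related estimate for projections onto translates of a convex set. Lemma 2.2 is the known estimate behind [10] and [13], and its proof is Nadler's iteration; see [7] for a local version.

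One correction to [6] is necessary. Its proof asserts that condition (3.3) there makes two constants $\Theta$ and $\Theta_2$ smaller than $1$. This implication fails, and the theorem as literally printed is false (Example 3.1). We prove all its conclusions whenever $\Theta<1$ and $\Theta_2<1$, and in fact under the weaker condition (3.1) below. This covers the printed condition, endpoints included, once the two missing sign restrictions are added (Remark 3.1).

## 2. Preliminaries

Let $H\ne\{0\}$ be a real Hilbert space and $\Omega\subset H$ a nonempty set of parameters. For a Banach space $X$, let $C(X)$ be the family of its nonempty compact subsets. The Hausdorff distance between nonempty sets is denoted by $\tilde H$, and Lipschitz continuity of set-valued mappings refers to $\tilde H$. For a quantity $\xi$ and its primed counterpart we write $\Delta\xi=\xi-\xi'$.

The data are a number $\mu>0$, vectors $w_1,w_2\in H$, and mappings
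$$A,B,C,D,E,F,G,Q,S:H\times\Omega\to C(H),\qquad m:H\times\Omega\to H,$$
$$N_1:H^4\times\Omega\to H,\qquad N_2:H^2\times\Omega\to H,\qquad M_1,M_2:H^2\times\Omega\to 2^H,$$
where each $M_i(\cdot,e,\lambda)$ is maximal monotone. For $z=(x,y)\in H^2$, let $\Sigma_\lambda(z)$ be the compact set of all $\omega=(a,b,c,d,e,f,g,q,s)$ in
$$A(x,\lambda)\times B(x,\lambda)\times C(y,\lambda)\times D(y,\lambda)\times E(y,\lambda)\times F(x,\lambda)\times G(x,\lambda)\times Q(x,\lambda)\times S(x,\lambda).$$
The *solution set* $\operatorname{Sol}(\lambda)$ consists of those $z=(x,y)$ for which some $\omega\in\Sigma_\lambda(z)$ satisfies
$$
\begin{cases}
w_1\in N_1(a,b,c,d,\lambda)+M_1(g-m(x,\lambda),e,\lambda),\\
w_2\in y-x+\mu N_2(f,q,\lambda)+\mu M_2(y,s,\lambda).
\end{cases}\tag{2.1}
$$

By Minty's theorem [12], if $M$ is maximal monotone and $\rho>0$, then $(I+\rho M)^{-1}$ is single-valued and defined on all of $H$. Fix $\rho>0$ and put
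$$J_1^{e,\lambda}=(I+\rho M_1(\cdot,e,\lambda))^{-1},\qquad J_2^{s,\lambda}=(I+\mu M_2(\cdot,s,\lambda))^{-1}.$$

The following are the structural hypotheses of [6, Theorem 3.1]. All constants are nonnegative and independent of the variables, including $\lambda$.

**(H1)** $A,B,C,D,E,F,G,Q,S,m$ are Lipschitz in the first argument, with constants $\ell_A,\dots,\ell_S,\ell_m$.

**(H2)** $N_1$ is Lipschitz in its first four arguments with constants $\ell_1,\dots,\ell_4$, and $N_2$ in its first two with constants $k_1,k_2$.

**(H3)** Whenever $a,b,f,g$ belong to the values of $A,B,F,G$ at $(x,\lambda)$, and $a',b',f',g'$ to their values at $(x',\lambda)$, we have for all $c,d,q\in H$
$$
\begin{aligned}
\langle \Delta g,\Delta x\rangle&\ge\alpha_G\|\Delta x\|^2,\\
\langle N_1(a,b,c,d,\lambda)-N_1(a',b',c,d,\lambda),\Delta x\rangle&\ge\alpha_{A,B}\|\Delta x\|^2,\\
\langle N_2(f,q,\lambda)-N_2(f',q,\lambda),\Delta x\rangle&\ge\alpha_F\|\Delta x\|^2.
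\end{aligned}
$$

**(H4)** For all $\xi\in H$,
$$\|J_1^{e,\lambda}\xi-J_1^{e',\lambda}\xi\|\le\sigma\|\Delta e\|,\qquad \|J_2^{s,\lambda}\xi-J_2^{s',\lambda}\xi\|\le\eta\|\Delta s\|.$$

Strong monotonicity enters only through the following expansion of the square. If $\langle n,\xi\rangle\ge\alpha\|\xi\|^2$, $\|n\|\le\ell\|\xi\|$ and $\gamma>0$, then
$$\|\xi-\gamma n\|^2\le(1-2\gamma\alpha+\gamma^2\ell^2)\|\xi\|^2.\tag{2.2}$$
Accordingly, with $\Gamma_1=\ell_1\ell_A+\ell_2\ell_B$ and $\Gamma_2=\ell_3\ell_C+\ell_4\ell_D$, we set
$$\delta=\ell_m+\sqrt{1-2\alpha_G+\ell_G^2},\qquad \tau_1=\sqrt{1-2\rho\alpha_{A,B}+\rho^2\Gamma_1^2},\qquad \tau_2=\sqrt{1-2\mu\alpha_F+\mu^2k_1^2\ell_F^2}.$$
The two contraction constants in the proof of [6, Theorem 3.1] are
$$\Theta=2\delta+\tau_1+\rho\Gamma_2+\sigma\ell_E,\qquad \Theta_2=\tau_2+\mu k_2\ell_Q+\eta\ell_S.$$

**Lemma 2.1.** *Let $J=(I+M)^{-1}$ with $M$ maximal monotone. If $u=p+J(r-p)$ and $u'=p'+J(r'-p')$, then*
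$$\|\Delta u\|^2\le\|\Delta p\|^2+\|\Delta r\|^2.$$
*In particular, $J$ is nonexpansive (take $p=p'=0$).*

*Proof.* The equation for $u$ says that $r-u\in M(u-p)$, and likewise for $u'$. By monotonicity,
$$\|\Delta p\|^2+\|\Delta r\|^2-\|\Delta u\|^2=\|\Delta p+\Delta r-\Delta u\|^2+2\langle\Delta r-\Delta u,\Delta u-\Delta p\rangle\ge0.\qquad\square$$

**Lemma 2.2.** *Let $X$ be a Banach space and let $\Phi:X\to C(X)$ be Lipschitz with constant $\theta<1$. Then $\operatorname{Fix}\Phi=\{z:z\in\Phi(z)\}$ is nonempty and closed, and*
$$\operatorname{dist}(z,\operatorname{Fix}\Phi)\le\frac{\operatorname{dist}(z,\Phi(z))}{1-\theta}\qquad(z\in X).$$

*Proof.* The function $\varphi(z)=\operatorname{dist}(z,\Phi(z))$ is $(1+\theta)$-Lipschitz, so its zero set $\operatorname{Fix}\Phi$ is closed. Put $z_0=z$ and let $z_{n+1}$ be a point of $\Phi(z_n)$ nearest to $z_n$. Then
$$\varphi(z_{n+1})\le\tilde H(\Phi(z_n),\Phi(z_{n+1}))\le\theta\|z_n-z_{n+1}\|=\theta\varphi(z_n).$$
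Hence $\sum_n\|z_n-z_{n+1}\|\le\varphi(z)/(1-\theta)$. So $(z_n)$ converges to a point within this distance of $z$, and $\varphi$ vanishes there. $\square$

## 3. Existence and sensitivity analysis

For $\nu\ge0$ define
$$\kappa(\nu)=\sqrt{\delta^2+(\tau_1+\rho\Gamma_2\nu)^2}+\sigma\ell_E\nu.$$
Our only assumption on the size of the constants is
$$\kappa(\Theta_2)<1.\tag{3.1}$$
If $\Theta_2\le1$, then $\kappa(\Theta_2)\le\kappa(1)\le\Theta-\delta$. Thus (3.1) holds whenever $\Theta<1$ and $\Theta_2<1$. It also holds whenever $\Theta\le1$, $\Theta_2\le1$ and $\ell_m>0$.

**Theorem 3.1.** *Assume (H1)–(H4) and (3.1). Then $\operatorname{Sol}(\lambda)$ is a nonempty closed subset of $H\times H$ for every $\lambda\in\Omega$.*

*Proof.* Given $\lambda$, $z=(x,y)$ and $\omega\in\Sigma_\lambda(z)$, put
$$p=x-g+m(x,\lambda),\qquad r=x+\rho(w_1-N_1(a,b,c,d,\lambda)),\qquad t=x+w_2-\mu N_2(f,q,\lambda),$$
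$$u=p+J_1^{e,\lambda}(r-p),\qquad v=J_2^{s,\lambda}(t).$$
Let $\Phi_\lambda(z)$ be the set of all pairs $(u,v)$ obtained as $\omega$ runs over $\Sigma_\lambda(z)$. The equation $(u,v)=(x,y)$ means
$$r-x\in\rho M_1(x-p,e,\lambda),\qquad t-y\in\mu M_2(y,s,\lambda),$$
which is (2.1). Therefore $\operatorname{Sol}(\lambda)=\operatorname{Fix}\Phi_\lambda$.

Fix $\lambda$ and omit it from the notation. For any two choices $(z,\omega)$ and $(z',\omega')$, Lemma 2.1 and (H4) give
$$\|\Delta u\|\le\sqrt{\|\Delta p\|^2+\|\Delta r\|^2}+\sigma\|\Delta e\|,\qquad \|\Delta v\|\le\|\Delta t\|+\eta\|\Delta s\|.\tag{3.2}$$
In particular $(u,v)$ depends continuously on $\omega$, so $\Phi(z)$ is compact.

By (3.1) we can choose $\nu>\Theta_2$ with $\kappa(\nu)<1$. Give $H\times H$ the equivalent norm $|(x,y)|=\max\{\|x\|,\|y\|/\nu\}$, and put $\theta=\max\{\kappa(\nu),\Theta_2/\nu\}<1$. Neither depends on $\lambda$.

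Let $h=|z-z'|$, so that $\|\Delta x\|\le h$ and $\|\Delta y\|\le\nu h$. Given $\omega\in\Sigma(z)$, choose each coordinate of $\omega'\in\Sigma(z')$ nearest to the corresponding coordinate of $\omega$. By (H1), $\|\Delta a\|\le\ell_A\|\Delta x\|$, $\|\Delta c\|\le\ell_C\|\Delta y\|$, and similarly for the other seven. On each line below, bound the first term by (H3) and (2.2), and the second by the Lipschitz conditions:
$$
\begin{aligned}
\|\Delta p\|&\le\|\Delta x-\Delta g\|+\|m(x)-m(x')\|\le\delta h,\\
\|\Delta r\|&\le\|\Delta x-\rho[N_1(a,b,c,d)-N_1(a',b',c,d)]\|+\rho(\ell_3\|\Delta c\|+\ell_4\|\Delta d\|)\le(\tau_1+\rho\Gamma_2\nu)h,\\
\|\Delta t\|&\le\|\Delta x-\mu[N_2(f,q)-N_2(f',q)]\|+\mu k_2\|\Delta q\|\le(\tau_2+\mu k_2\ell_Q)h.
\end{aligned}
$$
Since $\|\Delta e\|\le\ell_E\nu h$ and $\|\Delta s\|\le\ell_Sh$, (3.2) yields $\|\Delta u\|\le\kappa(\nu)h$ and $\|\Delta v\|\le\Theta_2h$. Thus every point of $\Phi(z)$ lies within $\theta|z-z'|$ of $\Phi(z')$. By symmetry $\Phi$ is $\theta$-Lipschitz, and Lemma 2.2 applies. $\square$

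The next theorem adds the hypotheses of [6, Theorem 3.2], with $L$ the largest of the constants introduced there.

**Theorem 3.2.** *Assume (H1)–(H4) and (3.1). Suppose also that $A,B,C,D,E,F,G,Q,S,m,N_1,N_2$, $J_1^{e,\lambda}\xi$ and $J_2^{s,\lambda}\xi$ are $L$-Lipschitz in $\lambda$, uniformly in their other arguments. Then $\operatorname{Sol}$ is Lipschitz continuous on $\Omega$.*

*Proof.* Keep the notation of the previous proof. Fix $z$, let $\lambda,\lambda'\in\Omega$, and put $\varepsilon=L\|\lambda-\lambda'\|$. Given $\omega\in\Sigma_\lambda(z)$, choose $\omega'\in\Sigma_{\lambda'}(z)$ differing from it by at most $\varepsilon$ in each coordinate. Then
$$\|\Delta p\|\le2\varepsilon,\qquad\|\Delta r\|\le\rho(1+\ell_1+\ell_2+\ell_3+\ell_4)\varepsilon,\qquad\|\Delta t\|\le\mu(1+k_1+k_2)\varepsilon.$$
Changing the parameter in the resolvents adds at most $\varepsilon$ to each right-hand side of (3.2). Hence
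$$\tilde H(\Phi_\lambda(z),\Phi_{\lambda'}(z))\le K\|\lambda-\lambda'\|$$
with $K$ independent of $z,\lambda,\lambda'$. If $z\in\operatorname{Sol}(\lambda)$, then $z\in\Phi_\lambda(z)$, and Lemma 2.2 gives
$$\operatorname{dist}(z,\operatorname{Sol}(\lambda'))\le\frac{\operatorname{dist}(z,\Phi_{\lambda'}(z))}{1-\theta}\le\frac{K}{1-\theta}\|\lambda-\lambda'\|.$$
Interchanging $\lambda$ and $\lambda'$ finishes the proof. $\square$

The rest of this section compares these theorems with the wording of [6]. It is not needed for their proofs.

**Remark 3.1.** Condition (3.3) of [6] concerns the two tuples
$$(\gamma,\alpha,\ell,\beta,k)=(\rho,\ \alpha_{A,B},\ \Gamma_1,\ \Gamma_2,\ 2\delta+\sigma\ell_E)\quad\text{and}\quad(\mu,\ \alpha_F,\ k_1\ell_F,\ k_2\ell_Q,\ \eta\ell_S).$$
For each it requires $k<1$, $\beta<\ell$ (implicitly for the first tuple), and
$$\alpha>(1-k)\beta+\sqrt{(\ell^2-\beta^2)k(2-k)},\tag{3.3}$$
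with $2k(1-k)$ in place of $k(2-k)$ for the second tuple. It also requires
$$\left|\gamma-\frac{\alpha-(1-k)\beta}{\ell^2-\beta^2}\right|\le\frac{\sqrt{[\alpha-(1-k)\beta]^2-(\ell^2-\beta^2)k(2-k)}}{\ell^2-\beta^2}.$$
On squaring, this last inequality is equivalent to
$$1-2\gamma\alpha+\gamma^2\ell^2\le(1-k-\gamma\beta)^2.\tag{3.4}$$
To deduce $\Theta\le1$ and $\Theta_2\le1$ by taking square roots, one needs $1-k-\gamma\beta\ge0$ for both tuples, that is,
$$2\delta+\sigma\ell_E+\rho\Gamma_2\le1,\qquad \eta\ell_S+\mu k_2\ell_Q\le1.\tag{3.5}$$
Lipschitz constants are positive in [6], so $\ell_m>0$. Hence the printed condition together with (3.5) implies (3.1). This includes the endpoint cases $\Theta=1$ and $\Theta_2=1$, which the proof in [6] does not reach. The assumption in [6] on the domain of $M_1$ is not needed.

**Example 3.1.** Neither inequality in (3.5) can be omitted. Take $H=\mathbb R$, $\rho=\mu=w_1=1$, $w_2=0$ and $m=0$, and let all nine set-valued mappings be $(x,\lambda)\mapsto\{x\}$. For $\beta_1,\beta_2>0$ with $4\beta_1\beta_2=1$, put
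$$N_1=\frac{a+b}{2}-\beta_1\frac{c+d}{2},\qquad N_2=f-\beta_2q,\qquad M_1(\cdot,e,\lambda)\equiv\{-\beta_1e\},\qquad M_2(\cdot,s,\lambda)\equiv\{-\beta_2s\}.$$
Constant mappings are maximal monotone and have full domain. System (2.1) reads
$$1=x-2\beta_1y,\qquad y=2\beta_2x,$$
and has no solution.

Hypotheses (H1)–(H4) hold with
$$\ell_A=\dots=\ell_S=\alpha_G=\alpha_{A,B}=\alpha_F=\Gamma_1=k_1=1,\qquad\Gamma_2=\sigma=\beta_1,\qquad k_2=\eta=\beta_2,$$
and any $\ell_m=\delta\ge0$. Both tuples of Remark 3.1 have $\gamma=\alpha=\ell=1$. For such a tuple, suppose that $\beta,k\in(0,1)$ and $\beta+k\ne1$. Then (3.4) holds strictly. So does (3.3), since the Cauchy–Schwarz inequality gives
$$(1-k)\beta+\sqrt{1-(1-k)^2}\,\sqrt{1-\beta^2}<1.$$
The variant of (3.3) follows from $2k(1-k)\le k(2-k)$.

Now take $\ell_m=1/40$. If $(\beta_1,\beta_2)=(3/4,1/3)$, the pairs $(\beta,k)$ are $(3/4,4/5)$ and $(1/3,1/3)$. All printed hypotheses of [6] hold, and only the first inequality in (3.5) fails. If $(\beta_1,\beta_2)=(1/3,3/4)$, the pairs are $(1/3,23/60)$ and $(3/4,3/4)$. Again the printed hypotheses hold, and only the second inequality fails.

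Finally, $\ell_m=0$ gives $\kappa(\Theta_2)=4\beta_1\beta_2=1$. So the strict inequality in (3.1) cannot be relaxed to a weak one.

**Remark 3.2.** The set $\Phi_\lambda(x,y)$ is a product $U_\lambda(x,y)\times R_\lambda(x)$. In [6] the solution set is described by the relations $y\in R_\lambda(x)$ and $x\in\bigcup_{\bar y\in R_\lambda(x)}U_\lambda(x,\bar y)$. To solve (2.1) one must be able to take $\bar y=y$. If this is not demanded, one obtains the possibly larger set
$$\{(x,y):\ y\in R_\lambda(x),\ (x,\bar y)\in\operatorname{Sol}(\lambda)\text{ for some }\bar y\}.$$
Both theorems hold for this set too. Nonemptiness is clear. Lipschitz continuity follows from that of $\operatorname{Sol}$, because the proofs above show that $R_\lambda(x)$ is Lipschitz in $x$ and, under the hypotheses of Theorem 3.2, in $\lambda$.

For closedness, let points $(x_n,y_n)$ of the set, with witnesses $\bar y_n$, converge to $(x,y)$. The distances from $y_n$ and $\bar y_n$ to the compact set $R_\lambda(x)$ tend to $0$. Hence $y\in R_\lambda(x)$, and a subsequence of $(x_n,\bar y_n)$ converges to a point $(x,\bar y)$ of the closed set $\operatorname{Sol}(\lambda)$.

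## 4. Conclusion

Under (H1)–(H4) and (3.1), the solutions of (2.1) are the fixed points of one set-valued contraction on $H\times H$. Its error bound gives existence, closedness and, for data that are uniformly Lipschitz in the parameter, Lipschitz stability. This proves Theorems 3.1 and 3.2 of [6] with the sign restrictions (3.5) added. Without those restrictions the existence assertion is false.
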